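# OVERGENERALIZATION IS UNAVOIDABLE IN LEARNING GRAMMARS OF BOUNDED COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-free grammars with at most $r$ rules and categorial grammars with at most $k$ categories per word are both learnable from positive data. Here it is shown that a learner that guesses such grammars must overgeneralize. This holds for all large $r$ over two letters, and for every $k\ge 2$ over a large enough alphabet. On certain targets with grammars of size $O(n)$, the learner guesses $\Omega(2^n)$ different proper supersets of the target. The bound persists if negative data are supplied, and if the learner may guess arbitrary context-free grammars for the languages of any family of finite elasticity. In contrast, both families are learnable without overgeneralization when the guesses are decision procedures. The oracles that allow a learner of grammars to avoid overgeneralization are shown to be exactly those of PA degree.

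## 1 Introduction

In the paradigm of Gold (1967), a learner sees only strings of the target language, so no datum contradicts a guess that is too large. The *subset principle* (Berwick, 1985) proposes that learners avoid such guesses by always choosing a minimal language compatible with the evidence. Angluin (1980b) proved that some learnable families cannot be learned in this way. Kapur & Bilardi (1990) characterized learning without overgeneralization through the computability of least upper bounds. Lange & Zeugmann (1993) showed that its power depends both on the languages that may be guessed and on their representation. (See Lange, Zeugmann & Zilles (2008) for a survey.)

These separations use families built for the purpose, and leave open whether the principle can be obeyed for grammars of linguistic interest. Two central positive results about such grammars are due to Shinohara (1994), for grammars with a bounded number of rules, and to Kanazawa (1996, 1998), for $k$-valued categorial grammars. Kanazawa's learner avoids overgeneralization when the data are parse structures. For strings, the evident method fails because inclusion between context-free languages is undecidable. That alone does not settle the matter. Inclusion is also undecidable for pattern languages (Jiang, Salomaa, Salomaa & Yu, 1995), yet minimal patterns are computable (Angluin, 1980a).

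We settle the question for both kinds of grammar, apart from small values of the parameters. After the definitions of Section 2, we observe in Section 3 that both families meet the strongest requirements of Kapur & Bilardi when a guess may be any total Turing machine. The obstacle therefore lies in producing a *grammar*.

In Section 4, we construct languages that have exponentially many plausible grammars, some of which overgenerate for an undecidable reason. In Section 5, we show that *every* context-free grammar for such a language, however large, effectively reveals a plausible grammar that does not overgenerate. In Section 6, we deduce the main theorem: a learner of grammars must guess exponentially many proper supersets of the target. Allowing it more rules, or any other range of context-free hypotheses of finite elasticity, does not help. To our knowledge, even one overgeneral guess was not previously known to be necessary for either family. Finally, in Section 7, we determine the exact computational strength needed to obey the subset principle.

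## 2 Background

We follow the terminology of Kapur & Bilardi (1990). A *text* for a non-empty language $L\subseteq\Sigma^*$ is an infinite sequence whose set of members is $L$. The *lexicographic* order lists strings by length, and alphabetically within each length.

A *learner* $M$ is an algorithm that reads a text and may output a guess after each string. A guess is a *total index*, that is, a total Turing machine for a non-empty language. $M$ *learns* $L$ if, on every text for $L$, its guesses stabilize to an index for $L$. The families of languages that $M$ learns and that $M$ ever guesses are $\mathrm{LEARN}(M)$ and $\mathrm{GUESS}(M)$.

$M$ is *conservative* if it keeps each guess for as long as the guess contains the data, and *consistent* if its guesses always contain the data. It is *responsive* if it guesses whenever the data lie within a language of $\mathrm{GUESS}(M)$, and *prudent* if $\mathrm{GUESS}(M)=\mathrm{LEARN}(M)$. It learns $F$ *exactly* if $F=\mathrm{LEARN}(M)$. The class of families learned exactly by a learner with all four properties is $\Phi_3^{ep}$.

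A guess is *overgeneral* if its language properly contains the target. A conservative learner makes no overgeneral guess on a language that it learns. A *least upper bound (l.u.b.)* of a finite set $S$ in $F$ is a language that is minimal, under inclusion, among those of $F$ containing $S$.

A *categorial grammar* assigns finitely many categories to each letter of $\Sigma$. Categories are built from primitive ones by $/$ and $\backslash$. Adjacent categories $A/B,\;B$ reduce to $A$, as do $B,\;B\backslash A$. A string is generated if some choice of categories for its letters reduces to a designated primitive category. The grammar is *$k$-valued* if no letter has more than $k$ categories.

**Definition 1.** $CF_r(\Sigma)$ is the family of non-empty languages generated by context-free grammars with at most $r$ rules, none having an empty right side. $CG_k(\Sigma)$ is the family of non-empty languages generated by $k$-valued categorial grammars. We call these the *standard families*, and the grammars that define them *admissible*. A learner is *context-free* if its guesses are given as context-free grammars.

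Categorial grammars translate effectively into context-free grammars, so a learner that guesses them counts as context-free.

A family has *finite elasticity* if there are no infinite sequences of strings $s_0,s_1,\ldots$ and of members $K_1,K_2,\ldots$ such that each $K_i$ contains $s_0,\ldots,s_{i-1}$ but not $s_i$ (Wright, 1989; Motoki, Shinohara & Wright, 1991). In that case every non-empty language $K$, whether or not it belongs to the family, has a *characteristic set*. This is a finite $T\subseteq K$ such that each member of the family containing $T$ contains $K$. Otherwise, forbidden sequences could be built with all $s_i\in K$.

**Theorem 1.** (Shinohara (1994); Kanazawa (1996, 1998)) Every standard family $F$ has finite elasticity. Moreover, from a non-empty finite set $S$ one can compute a finite list of admissible grammars, the *candidates* for $S$, such that each candidate generates all of $S$, and each language of $F$ containing $S$ contains the language of some candidate.

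We use the usual effective closure properties and normal forms of context-free languages, and two further facts. A *linear set* consists of the sums of a base vector and nonnegative integer multiples of finitely many *periods*, all in $\mathbb N^d$. A *semilinear set* is a finite union of linear sets.

- **(F1)** For a context-free language $K$ and strings $s_1,\ldots,s_d$, the set $\{(i_1,\ldots,i_d): s_1^{i_1}\cdots s_d^{i_d}\in K\}$ is effectively semilinear. Inclusion of semilinear sets is decidable (Parikh, 1966; Ginsburg & Spanier, 1966).
- **(F2)** If $s_1,\ldots,s_d$ are distinct letters, that set is a finite union of linear sets in which each period has at most two non-zero coordinates (Ginsburg & Spanier, 1966).

Finally, $\varphi_1,\varphi_2,\ldots$ is a standard enumeration of the partial recursive functions, with pairs and strings coded as numbers.

## 3 Conservative Learning with Total Indices

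Under finite elasticity, the passage from least upper bounds to learners in Kapur & Bilardi (1990, Theorem 3) takes a simple form.

**Lemma 1.** Let $F$ have finite elasticity. Suppose that $f$ names an l.u.b. in $F$ of every non-empty finite set that lies within a language of $F$. Let $M$ apply $f$ to its data at the first stage and whenever its guess is refuted, and keep its guess otherwise. Then $M$ is conservative, consistent, responsive and prudent, and learns exactly $F$.

**Proof.** Consider a text for $L\in F$. Each guess is an l.u.b. of a subset of $L$, so a guess containing $L$ equals $L$. Hence every wrong guess is eventually refuted. A guess chosen after a characteristic set of $L$ has appeared contains $L$, and is therefore correct. The other properties are immediate. □

**Theorem 2.** Every standard family belongs to $\Phi_3^{ep}$.

**Proof.** Write $K\prec K'$ if the lexicographically first string on which $K$ and $K'$ differ lies in $K'$. This linear order extends proper inclusion. By Theorem 1, the $\prec$-least language generated by a candidate for $S$ is an l.u.b. of $S$.

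To decide whether a string $s$ belongs to that language, compute the characteristic sequence of each candidate up to $s$, take the least of these sequences, and read its last bit. This gives a total index computably from $S$, and Lemma 1 applies. □

The machine just described decides the language of some candidate without ever determining which one. We shall see that no algorithm can even supply an equivalent context-free grammar.

## 4 Construction of the Target Languages

Let $\Gamma=\{a,b,\bar a,\bar b,c,\#,x,y,z,o\}$. For $w\in\{a,b\}^*$, let $w^{-1}$ be the reversal of $w$ with every letter barred.

A *block* is a string $x^iy^jz^l$ with $i,j,l\ge1$. It is *0-balanced* if $i=j$, *1-balanced* if $j=l$, and *flat* if it is both. A *tail* is a string $t=t_1\cdots t_n\,o^m$, where $n,m\geq 1$ and the $t_p$ are blocks. We call $m$ its *offset*. A tail is *flat* if all its blocks are flat, and $D_n$ is the set of flat tails with $n$ blocks.

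If no block of $t$ is flat, the *signature* of $t$ is the string $u\in\{0,1\}^n$ with $u_p=1$ exactly when $t_p$ is 1-balanced. Then no block $t_p$ is $(1-u_p)$-balanced.

A *sentence* is a string $w\,c\,v\,\#\,t$, where $w\in\{a,b\}^*$, $v\in\{\bar a,\bar b\}^*$ and $t$ is a tail. For $u\in\{0,1\}^n$, define the following sets of sentences:
$$P_n=\{w\,c\,w^{-1}\#\,t : t\in D_n\},$$
$$E_u=\{w\,c\,w^{-1}\#\,t_1\cdots t_n\,o^m : \text{each } t_p \text{ is } u_p\text{-balanced}\}.$$
Each $E_u$ is a context-free superset of $P_n$. We next define a single context-free language that absorbs the excess $E_u-P_n$ whenever $u$ lies outside a given r.e. set.

Let $Z\subseteq\{0,1\}^+$ be r.e., and fix a Turing machine accepting $Z$. Write an accepting computation on input $u$ as its sequence of configurations, with every second one reversed and with an end marker. Encode the result by a fixed-length code over $\{a,b\}$, and call it a *certificate* for $u$. A string begins with at most one certificate, and $u$ is displayed at the start of that certificate. By the standard argument of Hartmanis (1967), the strings that do not begin with a certificate form a context-free language.

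A sentence $w\,c\,v\,\#\,t$ with offset $m$ *certifies* $u$ if $w=w'w''$, where $|w'|=m$ and $w''$ begins with a certificate for $u$.

**Definition 2.** The language $B$ consists of the sentences with tail $t_1\cdots t_n\,o^m$, for any $n$ and $m$, that have a non-flat block $t_q$ for which one of the following holds:

(i) the sentence certifies nothing;

(ii) it certifies some $u$ with $|u|\ne n$;

(iii) it certifies some $u$ with $|u|=n$, and $t_p$ is $(1-u_p)$-balanced for some $p\ne q$.

For $n\ge2$, let $L_n=B\cup P_n$.

The languages $L_n$ are infinite and uniformly recursive. No sentence of $B$ has a flat tail.

**Lemma 2.**

1. $B$ is context-free.
2. If $u\in\{0,1\}^n-Z$, then $L_n=B\cup E_u$.
3. A sentence whose tail has no flat block, and which certifies the signature of that tail, is not in $L_n$.

**Proof.** (1) A pushdown automaton guesses $m$ and pushes one marker for each of the first $m$ letters of $w$. At the end it checks these markers against $o^m$. The case $|w|<m$, which falls under (i), is checked similarly.

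Above the markers it runs one of three tests. For (i), it checks that the rest of $w$ does not begin with a certificate. For (ii), it pushes $|u|$ counters and removes one per block. For (iii), it remembers $u_p$ and uses $p-1$ counters to locate $t_p$. In the last two tests, $u$ is simply read from the place where a certificate would display it. There is no need to verify the certificate, or that $|u|=n$ in (iii), because otherwise an earlier clause applies.

Checking that $t_q$ is not flat takes one guessed comparison inside $t_q$. Checking the balance of $t_p$ takes one comparison inside $t_p$. As $p\ne q$, each can be done on top of the current stack.

(2) We have $P_n\subseteq E_u$, so it suffices to show that $E_u-P_n\subseteq B$. A sentence of $E_u-P_n$ has a non-flat block. If neither (i) nor (ii) holds, it certifies some $u'\in Z$ of length $n$, and $u'\ne u$.

If some block $t_p$ is flat, then (iii) holds with this $p$ and any non-flat $t_q$. Otherwise choose $p$ with $u'_p\ne u_p$, and any $q\ne p$. Then $t_q$ is not flat and $t_p$ is $(1-u'_p)$-balanced, so (iii) holds again.

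(3) The sentence is not in $P_n$, and clauses (i), (ii) and (iii) all fail. □

**Lemma 3.** Suppose that $Z$ omits a string of every length. There is a number $r(Z)$ with the following property. Let $F$ be $CF_r(\Sigma)$ with $r\ge r(Z)$ and $|\Sigma|\ge2$, or $CG_k(\Sigma)$ with $k\ge2$ and $|\Sigma|\ge r(Z)$. Then there is an injective morphism $h:\Gamma^*\to\Sigma^*$ such that every $h(L_n)$ has an admissible grammar of size $O(n)$.

**Proof.** Fix a grammar in Greibach normal form with nonterminals $S,J,T_0,T_1,O$ that generate, respectively, $B$, the strings $wcw^{-1}$, the 0-balanced blocks, the 1-balanced blocks, and $o^+$. We may assume that the start symbol $S$ occurs on no right side. For $u\in\{0,1\}^n-Z$, add the rule
$$S\to J\,\#\,T_{u_1}\cdots T_{u_n}\,O .$$
By Lemma 2, the resulting grammar generates $L_n$. Its number of rules, $r(Z)$, does not depend on $n$ or $u$. For $CF_r(\Sigma)$, let $h$ be any fixed-length code and apply it to the terminals in the rules.

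For $CG_k(\Sigma)$, note that every rule contains exactly one terminal. Choose a distinct letter $[\rho]\in\Sigma$ for each rule $\rho$, using the same letter for the added rule whatever $u$ is. If $\rho_1,\ldots,\rho_l$ are the rules containing $\sigma\in\Gamma$, put $h(\sigma)=[\rho_1]\cdots[\rho_l]$. This morphism is injective. Introduce rules $N_\rho\to[\rho]$, and replace each rule $\rho_i$, of the form $A\to\gamma\sigma\delta$, by
$$A\to\gamma\,N_{\rho_1}\cdots N_{\rho_{i-1}}\,[\rho_i]\,N_{\rho_{i+1}}\cdots N_{\rho_l}\,\delta .$$
The new grammar generates $h(L_n)$. Each rule contains one letter, and each letter occurs in at most two rules.

Take the nonterminals as primitive categories. For each rule, give its letter the category that consumes the nonterminals to its right and then those to its left, nearest first, and returns the left side of the rule. Since all arguments are primitive, reductions to $S$ correspond exactly to derivation trees. This is a 2-valued grammar for $h(L_n)$. □

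## 5 Grammars for the Target Languages

An arbitrary grammar for $L_n$ need not resemble those of Lemma 3. Nevertheless, it yields a string of length $n$ outside $Z$. We need this in a form that also says something about incorrect grammars.

**Theorem 3.** There is a partial recursive function $\psi$ that takes a context-free grammar $H$ over $\Gamma$ and an integer $n\geq 2$ to a string in $\{0,1\}^n$, such that:

1. if $L(H)=L_n$, then $\psi(H,n)$ is defined;
2. if $\psi(H,n)$ is defined, then $P_n\subseteq L(H)$;
3. if $\psi(H,n)$ is defined and belongs to $Z$, then $L(H)\not\subseteq L_n$.

**Proof.** Part (a) decomposes the derivations of $H$. Parts (b) and (c) describe two searches, both of which succeed when $L(H)=L_n$. Part (d) defines $\psi$ from them. The mirror image in $P_n$ is what makes part (b) possible; a similar rigidity underlies the decidable equivalence problems of Hopcroft (1969).

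(a) *Frames.* Replace $H$ by a grammar in Chomsky normal form, without useless nonterminals, for those sentences of $L(H)$ whose tails have $n$ blocks. If there are none, $\psi$ is undefined. Using a finite transduction, we also give the letters of the $p$th block the subscript $p$. A tail is then determined by the number of occurrences of each of its $3n+1$ letters.

Call $H$ *faithful* if its sentences with flat tails are exactly those of $P_n$. This holds if the original grammar generated $L_n$.

Every sentence has one $c$ and one $\#$. So all strings derived from a given nonterminal agree on which of these letters they contain. A nonterminal is *central* if its strings contain $c$ but not $\#$. Cutting a derivation tree at its highest central node leaves a sentential form
$$\alpha\,A\,\beta\,\#\,t,\qquad \alpha\in\{a,b\}^*,\quad \beta\in\{\bar a,\bar b\}^*,$$
which we call a *frame*. The frames form a context-free language, obtained by treating central nonterminals as terminals. A frame is *flat* if its tail is flat.

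Consider the path from the root to $A$. Its last step uses a rule $C\to AY$, where $Y$ derives $\beta\#$ followed by a prefix of $t$. Each earlier step has either a left sibling, which derives part of $\alpha$, or a right sibling, which derives part of $t$.

Give each string over $\{a,b,\bar a,\bar b,c\}$ a *value* in the free group on $a,b$, by reading $\bar a,\bar b$ as inverses and $c$ as 1. For $w\in\{a,b\}^*$ and $v\in\{\bar a,\bar b\}^*$, the string $wcv$ has value 1 if and only if $v=w^{-1}$. A central nonterminal $A$ is *constant* if all its strings have the same value, $\mathrm{val}(A)$. Let
$$\Lambda(A)=\{w: A \text{ derives } wcv \text{ for some } v\}.$$

*Claim 1: It is decidable whether $A$ is constant. If it is, then $\Lambda(A)$ is effectively regular.*

If $A$ is constant then, by cancellation, each nonterminal reachable from $A$ also derives strings of only one value. Assign to each such nonterminal the value of one of its strings. Then $A$ is constant if and only if the two sides of every reachable rule receive equal values, which can be checked.

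In that case, consider a reachable nonterminal whose strings do not contain $c$. Its strings are all unbarred or all barred, so it derives just one string. Substituting these strings into the rules and erasing everything from $c$ onward gives a right-linear grammar for $\Lambda(A)$. This proves Claim 1.

If $H$ is faithful, then in every flat frame
$$A \text{ is constant}\quad\text{and}\quad \alpha\cdot\mathrm{val}(A)\cdot\beta=1. \tag{$*$}$$
In particular, in flat frames $A$ and $\beta$ determine $\alpha$, and $A$ determines $|\alpha|-|\beta|$.

(b) *Verifying that $P_n$ is generated.* Let $U_\ell$ be the regular set of all words $s_1^{i_1}\cdots s_\ell^{i_\ell}$ with $s_j\in\{a,b\}^*$, $|s_j|\le\ell$ and $i_j\geq 0$. Let $Q_\ell\subseteq L(H)$ consist of the sentences derived through a frame in which $\alpha\in U_\ell$ and $A$ is constant. This language is effectively context-free.

Write $s\equiv s'$ if $s$ and $s'$ are equivalent in the syntactic congruence of $\Lambda(A)$ for every constant $A$. By Claim 1, we can compute a number $d$ such that every word is equivalent to one of length at most $d$. Say that $\ell$ *passes* if
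$$w\,c\,w^{-1}\#\,t\in Q_\ell\qquad\text{for all } w\in U_{\ell+d+2} \text{ and } t\in D_n .$$
For each of the finitely many choices of the words $s_j$, this is an inclusion between semilinear sets of exponent vectors. It is therefore decidable by (F1). The first search looks for an $\ell$ that passes.

*Claim 2: If some $\ell$ passes, then $P_n\subseteq L(H)$.*

Let $w\in\{a,b\}^*$ and $t\in D_n$. Every prefix of a word of $U_\ell$ lies in $U_{\ell+1}$. So if $w$ is such a prefix, the test covers it directly.

Otherwise, write $w=w_1w_2$, where $w_1$ is the shortest prefix of $w$ that is not a prefix of a word of $U_\ell$. Choose $w_3\equiv w_2$ with $|w_3|\le d$. Then $w_1w_3\in U_{\ell+d+2}$. Hence $w_1w_3\,c\,(w_1w_3)^{-1}\#t$ is derived through a frame $\alpha A\beta\#t$ with $\alpha\in U_\ell$ and $A$ constant, and necessarily $\alpha\cdot\mathrm{val}(A)\cdot\beta=1$.

By the choice of $w_1$, we have $w_1=\alpha s$ for some $s$. Thus $sw_3\in\Lambda(A)$, and so $sw_2\in\Lambda(A)$. The same frame therefore derives a sentence $w\,c\,v\,\#\,t$. As $wcv$ has value 1, we get $v=w^{-1}$. This proves Claim 2.

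*Claim 3: If $H$ is faithful, then some $\ell$ passes.*

By $(*)$, it suffices to find $\ell$ such that $\alpha\in U_\ell$ in all flat frames. Take a derivation of a flat frame. Each left sibling on the path to $A$ is labelled by a nonterminal that derives only one string. Otherwise $\alpha$ could be changed without changing $A$, $\beta$ or $t$, contrary to $(*)$. The lengths of these strings are bounded in terms of $H$.

View the path as a walk on the $N$ nonterminals, in which an edge is a rule together with a choice of child. We rearrange it as in the usual proof of Parikh's theorem. If the walk makes more than $N(N+1)$ visits, then some $N+1$ consecutive visits include no first visit to a vertex. They contain a closed walk of length at most $N$, whose removal does not change the set of vertices visited. Remove such closed walks until at most $N(N+1)$ visits remain. Then reinsert them all, placing identical ones consecutively.

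The new walk is a product of boundedly many powers of walks of bounded length. Let every step keep its sibling subtree. The last step is still last, since $A$ is visited only once. We obtain a frame $\alpha'A\beta\#t'$ with $\alpha'\in U_\ell$, where $\ell$ depends only on $H$. The tails $t'$ and $t$ have the same letter counts, so $t'=t$. Then $(*)$ gives $\alpha'=\alpha$. This proves Claim 3.

(c) *Finding room for a certificate.* A word $s$ is *open* for a constant nonterminal $A$ if every word of $s\{a,b\}^*$ is a prefix of a word of $\Lambda(A)$. This is decidable by Claim 1, and extensions of open words are open.

A *weak point* is a frame $\alpha A\beta\#t$ together with a word $s$, such that $A$ is constant, $s$ is open for $A$, no block of $t$ is flat, and $|\alpha s|$ is the offset of $t$. The second search looks for a weak point. For the rest of this part we assume that $H$ is faithful, and show that one exists.

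*Claim 4: Every $t\in D_n$ is the tail of a frame whose nonterminal has an open word.*

First, only finitely many pairs $(\alpha,A)$ occur in frames with tail $t$. Indeed, suppose that two such frames are derived with the same last rule $C\to AY$, and with the same prefix of $t$ below $Y$. Grafting the $Y$-subtree of the second derivation into the first gives a flat frame with the first $\alpha$ and the second $\beta$. By $(*)$, the two words $\alpha$ coincide.

By faithfulness, the finitely many sets $\alpha\Lambda(A)$ cover $\{a,b\}^*$. If $A$ has no open word, then any word can be extended to one that is not a prefix of any word of $\alpha\Lambda(A)$. If none of the $A$ had an open word, doing this for each pair in turn would give an uncovered word. This proves Claim 4.

*Claim 5: There is a weak point.*

For each $A$ that has an open word, consider the vectors
$$(|\alpha|,\ |\beta|,\ \text{the } 3n \text{ block exponents of } t,\ \text{the offset of } t)$$
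of all frames $\alpha A\beta\#t$. The strings $a^{|\alpha|}\bar a^{|\beta|}t$ form a context-free language. By (F2), the vectors form a finite union of linear sets whose periods have at most two non-zero coordinates. Let $\mu$ exceed every coordinate of every base vector and period, for all these $A$.

Apply Claim 4 to the flat tail whose block exponents all equal $\mu$ and whose offset is $\mu(3n\mu+1)$. Express the vector of the resulting frame as a base vector plus periods, within one of the linear sets. We find two kinds of period in this expression.

For each $p$, some period $\pi_p$ is positive at the exponent of $x_p$, because the base vector is smaller than $\mu$ there. Since $\pi_p$ has at most two non-zero coordinates, its three coordinates in block $p$ are not all equal.

Next, periods with a non-zero block coordinate are used at most $3n\mu$ times in all. Together with the base vector, they contribute less than $\mu(3n\mu+1)$ to the offset. So some period $\pi_0$ is positive at the offset and zero on all blocks. Adding $\pi_0$ gives another flat frame with the same $A$. By $(*)$, the first two coordinates of $\pi_0$ are equal. At most one of them is non-zero, so both are zero. Thus $\pi_0$ increases the offset and changes no other coordinate.

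Now add $\lambda_1\pi_1+\cdots+\lambda_n\pi_n$ to the vector of our frame. The vectors $\lambda$ that leave block $p$ flat lie in a linear subspace of $\mathbb Q^n$ that omits the $p$th unit vector. Finitely many proper subspaces cannot cover $\mathbb N^n$. Hence some $\lambda\in\mathbb N^n$ leaves no block flat.

Let $s$ be open for $A$. Add a multiple of $\pi_0$ large enough to give a frame whose offset is at least $|\alpha|+|s|$, and extend $s$ until equality holds. This is a weak point, which proves Claim 5.

(d) *The function $\psi$.* Run both searches. If both succeed, let $\psi(H,n)$ be the signature $u$ of the tail $t$ of the weak point found. Claims 3 and 5 give property 1, and Claim 2 gives property 2.

For property 3, suppose that $u\in Z$, and let $\gamma$ be a certificate for $u$. Since $s$ is open, $s\gamma\delta\in\Lambda(A)$ for some $\delta$. So $H$ generates a sentence $\alpha s\gamma\delta\,c\,v\,\#\,t$. Its offset is $|\alpha s|$, so it certifies $u$. By part 3 of Lemma 2, it is not in $L_n$. □

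## 6 Learners of Grammars Must Overgeneralize

We apply the construction to two r.e. sets:
$$Z_1=\{u\in\{0,1\}^+ : u=\varphi_e(|u|,j)\text{ for some } e\ge1 \text{ and } 1\le j\le 2^{|u|-e}\},$$
$$Z_2=\{u\in\{0,1\}^+ : u_p=\varphi_p(p)\text{ for some } p\le|u|\}.$$
The first is a form of the set of compressible strings. It has at most $\sum_{e=1}^n2^{n-e}<2^n$ members of length $n$. The second also omits a string of every length. Let $r_0=\max(r(Z_1),r(Z_2))$.

Call a standard family *large* if it is $CF_r(\Sigma)$ with $r\ge r_0$ and $|\Sigma|\ge2$, or $CG_k(\Sigma)$ with $k\ge2$ and $|\Sigma|\ge r_0$. We can now state the main theorem.

**Theorem 4.** Every large standard family contains languages $K_2,K_3,\ldots$, where $K_n$ has an admissible grammar of size $O(n)$, with the following property. Let $M$ be a context-free learner that learns every $K_n$, and suppose that $\mathrm{GUESS}(M)$ has finite elasticity. Then there is a constant $e\ge 2$ such that, for all $n\ge e$, on the lexicographic text for $K_n$, $M$ guesses at least $2^{n-e}$ different proper supersets of $K_n$.

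**Proof.** Take $Z=Z_1$, let $h$ be given by Lemma 3, and put $K_n=h(L_n)$. Fix a characteristic set $T$ of $h(B)$ with respect to $\mathrm{GUESS}(M)$. Since $B$ does not depend on $n$, this one finite set can be built into an algorithm.

For a guess $H$ of $M$, let $H'$ be an effectively obtained grammar for $h^{-1}(L(H))$. Call $H$ *eligible for $n$* if $M$ outputs it on the lexicographic text for $K_n$, $T\subseteq L(H)$, and $\psi(H',n)$ is defined. The eligible guesses are r.e., uniformly in $n$. Theorem 3 and the injectivity of $h$ give three facts.

- (A) The final guess of $M$ on this text, which generates $K_n$, is eligible.
- (B) Every eligible guess contains $h(B)$ and $h(P_n)$, and hence contains $K_n$.
- (C) If $H$ is eligible and $\psi(H',n)\in Z$, then $L(H)-K_n$ is non-empty.

Consider the following procedure on input $n$. In round $j=1,2,\ldots$, it searches for an eligible guess $H_j$ that generates none of $s_1,\ldots,s_{j-1}$. It outputs $u^{(j)}=\psi(H_j',n)$. It then searches for a string $s_j\in L(H_j)-K_n$, and goes on to the next round if it finds one. The map $(n,j)\mapsto u^{(j)}$ is partial recursive, so it is $\varphi_e$ for some $e\geq 2$.

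Let $n\ge e$. We show by induction that every round $j\le2^{n-e}$ is completed. The earlier strings $s_i$ lie outside $K_n$, so $H_j$ is found, by (A). Then $u^{(j)}=\varphi_e(n,j)$ has length $n$, and belongs to $Z_1$ by definition. So $s_j$ is found, by (C).

By (B), each $L(H_j)$ is a proper superset of $K_n$. These languages are distinct, because $s_i\in L(H_i)-L(H_j)$ for $i<j$. □

The proof uses the text only to enumerate the guesses uniformly in $n$. Since the $K_n$ are uniformly recursive, the same bound holds if the learner is told $n$, receives all positive and negative examples in lexicographic order, and may ask membership queries.

**Corollary 1.** Let $F$ be a large standard family.

1. No conservative, prudent, context-free learner learns exactly $F$, although $F\in\Phi_3^{ep}$.
2. However large $r'$ and $k'$ are, no conservative learner learns $F$ while guessing only grammars admissible for $CF_{r'}(\Sigma)$, or only grammars admissible for $CG_{k'}(\Sigma)$.
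3. No algorithm computes, for each non-empty finite subset of a language of $F$, a context-free grammar for an l.u.b. of that set in $F$.

**Proof.** In (1) and (2), the guesses would lie in a family of finite elasticity, by Theorem 1. Theorem 4 then gives an overgeneral guess, which a conservative learner cannot abandon. By Lemma 1, an algorithm as in (3) would contradict (1). □

## 7 Characterization of the Oracles for Conservative Learning

A set $X$ has *PA degree* if it computes a total $\{0,1\}$-valued function $g$ such that $g(p)\ne\varphi_p(p)$ whenever the latter is defined. Equivalently, $X$ computes a complete consistent extension of Peano arithmetic. Some such sets are strictly weaker than the halting problem, and together they have measure zero (Jockusch & Soare, 1972).

**Theorem 5.** For a large standard family $F$ and a set $X$, the following are equivalent.

1. $X$ has PA degree.
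2. Some $X$-computable learner that guesses admissible grammars is conservative, consistent, responsive and prudent, and learns exactly $F$.
3. Some $X$-computable context-free learner $M$, for which $\mathrm{GUESS}(M)$ has finite elasticity, learns $F$ without overgeneral guesses.

**Proof.** ($1\Rightarrow2$) By Lemma 1 and the proof of Theorem 2, it suffices to select a candidate whose language is $\prec$-least. The relation $L(G)\prec L(G')$ is r.e., so the unsuitable candidates can be enumerated.

Split the list into two non-empty parts, numbered 0 and 1. Compute an index $p$ such that $\varphi_p(p)$ waits until one part has been enumerated entirely, and then returns the number of that part. At least one part contains a suitable candidate, so part $g(p)$ does. Repeat within that part until a single candidate remains.

($2\Rightarrow3$) This follows from Theorem 1.

($3\Rightarrow1$) Define $K_n$ and eligibility as in the proof of Theorem 4, but with $Z=Z_2$. Facts (A), (B) and (C) still hold, and eligibility is r.e. in $X$. Given $n\ge2$, use $X$ to find an eligible guess $H$. It is not overgeneral, so $L(H)=K_n$ by (B). By (C), the string $u=\psi(H',n)$ is outside $Z_2$. Put $g(n)=u_n$, and fix $g(1)$ separately. Then $g$ shows that $X$ has PA degree. □

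In particular, random bits satisfy condition 3 with probability zero.

Two questions remain open. The first concerns rigid categorial grammars, the case $k=1$, since Lemma 3 needs two categories per letter. The second is whether a large standard family has a conservative context-free learner whose guesses range over a family of infinite elasticity. Our proofs use finite elasticity of $\mathrm{GUESS}(M)$ only to obtain a characteristic set for the single language $h(B)$. Such a learner would therefore have to guess languages that contain arbitrarily large finite parts of $h(B)$ without containing all of it.

In summary, bounding the number of rules, or of categories per word, makes grammars learnable from positive data, and guarantees that least upper bounds exist and can be decided. It does not make their grammars computable. A learner confined to such grammars cannot follow the subset principle, and needs some means of retreating from a guess that no datum contradicts.
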